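# The Critical Learning Rate of Pipeline Parallelism With Elastic Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** EA-Pipe is a pipeline-parallel training method that keeps $N$ model replicas and couples them to a master model in round-robin order, with elastic force $\alpha$ and synchronization period $\tau$. Its known error bound has the same form as that of synchronous elastic averaging. We determine how large a learning rate such a bound can allow. Let

$$\Gamma=\frac1\alpha+\frac{\alpha N^2}{4\pi^2(1-\alpha)}.$$

For $L$-smooth non-convex losses, a constant learning rate $\eta$, no momentum, and $N\ge8$, the critical value of $\eta L\tau\Gamma$ is $1+O(1/N)$, uniformly in $\alpha\in(0,1)$ and $\tau$. Below it, an error bound of the known form holds for every loss that is bounded below. Above it, there is a six-dimensional Polyak–Łojasiewicz loss on which EA-Pipe diverges exponentially, with exact gradients and identical initial models. For $\tau=1$, fixed $\alpha$, large $N$, and any fixed multiple greater than two of the critical rate, the divergence can also be made to survive gradient noise and perturbed initialization. With $\tau=1$ and a suitable force, synchronous elastic averaging with exact gradients stays bounded on such losses for all $\eta L<1$.

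**INDEX TERMS** Elastic averaging, pipeline processing, non-convex optimization, stability, lower bounds.

## I. INTRODUCTION

Pipeline parallelism divides a neural network among $N$ computing nodes and keeps several mini-batches in flight. In PipeDream [2], the price is that gradients are applied to parameters newer than those at which they were computed. Jang, Yoo, and Yook [1] proposed EA-Pipe to avoid this. Each mini-batch in flight has its own replica, and the replicas take turns exchanging an elastic force with a master model.

Two results suggest that taking turns is harmless. On a convex quadratic, round-robin elastic averaging has a stability condition that does not depend on $N$ [3]. On non-convex losses, [1, Theorem 1] gives EA-Pipe the same form of error bound as synchronous elastic averaging, for a suitably chosen learning rate. The underlying argument [4] needs a learning rate below the spectral gap of the mixing matrix. It does not say what happens at larger rates.

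For the synchronous method with $\tau=1$, exceeding the spectral gap does not by itself cause divergence, because that method is gradient descent on a penalized loss. We show that the round-robin order has no such protection. It can drive every replica uphill forever. Our contributions, all for a constant learning rate without momentum and for $N\ge8$, are as follows:

- For every $\alpha$, $\tau$, and $\eta\ge(1+O(1/N))/(L\tau\Gamma)$, we construct an $L$-smooth loss on which EA-Pipe with exact gradients diverges exponentially from a common initial point. The loss grows quadratically and has only one stationary point.
- We prove a convergence bound for $\eta<(1-O(1/N))/(L\tau\Gamma)$. The threshold is therefore sharp, including its leading constant.
- For $\tau=1$, fixed $\alpha$, large $N$, and $\eta L\Gamma\ge c>2$, we make the divergent trajectory attracting, so that it persists under noise.

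Section II reviews earlier work. Section III states the results and explains the construction. Section IV concludes, and the appendices contain the proofs.

## II. RELATED WORK

### A. ELASTIC AVERAGING AND DECENTRALIZED SGD

Zhang, Choromanska, and LeCun [3] introduced elastic averaging. For $F(x)=x^2/2$ and $\tau=1$, they showed that the round-robin rule is stable when $0\le\eta\le2$ and $0\le\alpha\le(4-2\eta)/(4-\eta)$.

Wang and Joshi [4] analyzed symmetric mixing on non-convex losses. Their condition requires $\eta L\tau\le(1-\zeta)/\sqrt5$, where $\zeta$ is the second largest eigenvalue modulus. The proof in [1] adapts this analysis to the non-symmetric round-robin matrix. The recent rates of Takezawa, Koloskova, and Stich [5] use the whole spectrum, again for symmetric mixing. In the symmetric case a penalized loss serves as a Lyapunov function [3], [6].

### B. KNOWN FAILURES OF CONVERGENCE

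Replicas may settle at different points, so that their average or the master is not stationary [5], [7]. Such trajectories are bounded. Divergence of decentralized gradient descent is shown in [8] and [9], using different local losses of which at least one is unbounded below. In our example all replicas share one globally smooth loss of quadratic growth.

### C. ROTATING TRAJECTORIES

We view the optimizer as a linear filter in feedback with a gradient, following [10]. Rotating counterexamples for momentum methods on strongly convex losses appear in [11], and geometric lower bounds with several frequencies appear in [12]. Our starting configuration resembles the twisted states of oscillator rings [13]. The new ingredient is a coupling that turns this bounded rotation into growth of the loss, at an arbitrarily small cost in smoothness. Our convergence proof combines a standard small-gain estimate with the averaged-iterate argument of [4] and [14].

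## III. MAIN RESULTS

### A. UPDATE RULE OF EA-PIPE

As observed in [1], EA-Pipe implements round-robin elastic averaging. We group the steps of each replica into *blocks* of $\tau$ steps, each ending in an exchange. Block $t=0,1,\dots$ belongs to replica $(t\bmod N)+1$. It starts at $x_{t,0}=x_t$ and meets the master at value $m_t$:

$$\begin{aligned}
x_{t,j+1}&=x_{t,j}-g_{t,j}\quad(0\le j<\tau),& v_t&=x_{t,\tau-1+\chi},\\
x_{t+N}&=x_{t,\tau}-\alpha(v_t-m_t),& m_{t+1}&=m_t+\alpha(v_t-m_t).
\end{aligned}\tag{1}$$

Here $g_{t,j}$ is $\eta$ times a stochastic gradient of $F$ at $x_{t,j}$. The choice $\chi=0$ is Algorithm 1 of [1]. The choice $\chi=1$, which exchanges after the gradient step, is the variant used in the proof there. We treat both. Unless stated otherwise, $x_0=\dots=x_{N-1}=m_0$.

At iteration $k=i\tau+j$, with $0\le j<\tau$, the local models are $x_{t,j}$ for $iN\le t<(i+1)N$, and the master is $m_{iN}$. As in [1], $y_k$ denotes the average of these $N+1$ vectors.

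Throughout, $N\ge8$, $0<\alpha<1$, $\tau\ge1$, and

$$\Gamma=\frac1\alpha+\frac{\alpha N^2}{4\pi^2(1-\alpha)}\ \ge\ 1+\frac N\pi .\tag{2}$$

Equality holds at $\alpha=2\pi/(N+2\pi)$.

### B. DIVERGENCE AND CONVERGENCE ANALYSIS

Call $F$ *benign* if its gradient is $L$-Lipschitz, $F(0)=0$, and for some $c_0>0$,

$$F(x)\ge c_0\|x\|^2,\qquad \|\nabla F(x)\|\ge c_0\|x\|\qquad\text{for all }x.\tag{3}$$

Since $F(x)\le L\|x\|^2/2$, a benign loss satisfies the Polyak–Łojasiewicz inequality $\|\nabla F\|^2\ge(2c_0^2/L)F$.

A run *diverges exponentially* if, for some $c_1>0$ and all large $k$, every local model, the master, and $y_k$ have norm at least $e^{c_1k}$. On a benign loss, their losses and gradient norms then grow exponentially too.

**Theorem 1 (Divergence):** *There is an absolute constant $C$ with the following property. If $\chi\in\{0,1\}$ and $\eta L\tau\Gamma\ge1+C/N$, then there are a benign $F:\mathbb R^6\to\mathbb R$ and a common initial point from which (1), with exact gradients, diverges exponentially.*

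**Theorem 2 (Convergence):** *There is an absolute constant $C$ with the following property. Let $F$ be $L$-smooth and bounded below by $F_{\inf}$. Let the stochastic gradients be conditionally unbiased with variance at most $\sigma^2$. If $\chi\in\{0,1\}$, $\delta>0$, $(1+C/N)\eta L\tau\Gamma\le1-\delta$, and $\tau$ divides $K$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(y_k)\|^2\le C\left[\frac{F(y_0)-F_{\inf}}{\delta\eta K}+\frac{\eta L\sigma^2}{\delta N}+\frac{\eta^2L^2\sigma^2\tau\Gamma}{\delta^2}\right].\tag{4}$$

The next result concerns $\tau=1$, the period used in all experiments of [1].

**Theorem 3 (Robust divergence):** *Let $\tau=1$ and $\chi=0$, and fix $\alpha$ and $c>2$. There is $N_0(\alpha,c)$ such that the following holds whenever $N\ge N_0$ and $\eta L\Gamma\ge c$. For all $\sigma\ge0$ and $\delta>0$, there are a benign $F:\mathbb R^6\to\mathbb R$ and a ball of radius one such that (1) diverges exponentially with probability at least $1-\delta$, for all initial models in that ball and all gradient errors of second moment at most $\sigma^2$.*

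### C. OUTLINE OF THE CONSTRUCTION

The master carries information from each replica to its successors, so the replicas behave like a directed ring. Place them around a circle in a complex coordinate $z$. One round of exchanges rotates the circle and shrinks it by a fraction of about $1/\Gamma$. Negative curvature of size about $1/(\eta\tau\Gamma)$ cancels the shrinkage. This gives a rotating but bounded trajectory.

Now couple $z^2$ weakly to a second complex coordinate $w$, so that $w$ winds twice around the ring. Under round-robin exchanges, the natural frequency of this second harmonic is not twice that of the first. The mismatch produces a persistent torque between $w$ and $z^2$.

We let the preferred angle between them depend on the logarithm of a real coordinate $s$. This acts as a screw, converting the torque into a force that increases $s$. The loss is self-similar, so the motion repeats at ever larger scales. A sixth coordinate serves as a clock that launches the motion from identical initial models.

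### D. COMPARISON TO SIMILAR METHODS

*The bound of [1].* For $\sigma=0$, the right side of [1, Theorem 1] tends to zero, whereas on our example the left side tends to infinity. The only step-size condition displayed in that proof, $\frac N{N+1}\eta L\le1$ for exact gradients, is therefore insufficient for large $N$. A restriction like that of [4] is necessary, and Theorems 1 and 2 give its asymptotically exact form.

*Synchronous elastic averaging.* With $\tau=1$ and exact gradients, this method is gradient descent on $\sum_i\big(F(x^i)+\frac{\alpha}{2\eta}\|x^i-m\|^2\big)$ [3]. That function is $(L+(N+1)\alpha/\eta)$-smooth, so it does not increase when $\eta L+(N+1)\alpha<2$. For $\alpha=1/(N+1)$, the iterates thus stay bounded on every benign loss for all $\eta L<1$. With the same force, EA-Pipe can diverge at $\eta L=O(1/N)$.

*PipeDream.* With vertical synchronization, PipeDream is SGD with delay $N-1$ [2], which converges for $\eta L$ up to a constant times $1/N$ [14]. Each of its mini-batches moves the model by $\eta$ times a gradient. In EA-Pipe, a mini-batch moves the average by $\eta/(N+1)$ times a gradient. By (2), the largest value of this factor that is safe for all losses is at most $(\pi+o(1))/(L\tau N^2)$, whatever the elastic force. For fixed $\alpha$ it is $\Theta(1/(L\tau N^3))$.

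## IV. CONCLUSION AND FUTURE WORK

For smooth non-convex losses, the critical constant learning rate of EA-Pipe without momentum is $(1+O(1/N))/(L\tau\Gamma)$. Assuming exact gradients, quadratic growth, or the Polyak–Łojasiewicz inequality with an unrestricted constant does not raise it.

These are worst-case results. Our losses depend on the hyperparameters, and their growth rates and constants $c_0$ may be very small, so they do not contradict the experiments of [1]. The threshold for a prescribed condition number, the effect of momentum, and the necessity of the factor two in Theorem 3 remain open.

## APPENDIX A. THE ROUND-ROBIN FILTER

Write $n=N+1$, $f=\eta F$, and $\ell=\eta L$. Define

$$\phi(\lambda)=1-\frac{\alpha(\lambda-1)}{\lambda-1+\alpha}=1-\alpha+\frac{\alpha^2}{\lambda-1+\alpha},\qquad h(\lambda;A)=\frac{\phi(\lambda)-\lambda^N/A}{\phi(\lambda)^\chi}.$$

The function $h$ describes geometric solutions of (1). In one real or complex coordinate, suppose that $x_{t,\tau-1}=u\lambda^t$, that the first $\tau-1$ steps of a block multiply the coordinate by $A$, and that

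$$g_{t,\tau-1}=h(\lambda;A)\,u\lambda^t.\tag{5}$$

Set $m_t=\alpha v_t/(\lambda-1+\alpha)$. Then $\alpha(v_t-m_t)=(1-\phi)v_t$, and substitution shows that (1) holds.

For $|\lambda|\ge1$ we have $|\lambda-1+\alpha|\ge\alpha$, with equality only at $\lambda=1$. Hence, in this region,

$$|\phi'|\le1,\qquad|1-\phi|\le|\lambda-1|,\qquad|\phi|<1\ \text{ unless }\lambda=1.\tag{6}$$

For $0<\omega<\pi$, put $p=\tan(\omega/2)$ and $B=2/\alpha-1>1$. Then

$$\phi(e^{i\omega})=\frac{1+i(B-2)p}{1+iBp}.$$

Let $E(\omega)=1+(B^2-1)\sin^2(\omega/2)$ and $\psi_0(\omega)=-\arg\phi(e^{i\omega})\in(0,\pi)$. Direct calculation gives

$$\frac{2}{1-|\phi|^2}=\frac1\alpha+\frac{\alpha}{4(1-\alpha)\sin^2(\omega/2)},\tag{7}$$

$$\operatorname{Im}\phi=-\frac{\sin\omega}{E(\omega)},\qquad \operatorname{Re}\phi\ge1-p,\qquad \cot\psi_0=\cot\omega+\frac{(B-1)^2p}{2}.\tag{8}$$

**Lemma 1:** *There are $\omega_*\in(2\pi/n,2\pi/N)$ and $\gamma\in(0,1)$ such that, with $A_1=(1+\gamma)^{\tau-1}$ and $A_2=(1-\gamma)^{\tau-1}$:*

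1. *$h(e^{i\omega_*};A_1)=-\gamma$, and $\gamma\tau\Gamma=1+O(1/N)$ with an absolute implied constant.*
2. *The derivative of $\operatorname{Im}h(e^{i\omega};A_1)$ at $\omega_*$ is nonzero.*
3. *$I_*:=\operatorname{Im}h(e^{2i\omega_*};A_2)>0$.*

*Proof:* For $0<\omega\le\pi/4$, (8) gives $\operatorname{Re}\phi>1/2$ and $\psi_0<\omega$. Therefore

$$(1+\gamma)^{\tau-1}|\phi+\gamma\phi^\chi|=1$$

has a unique positive solution $\gamma(\omega)$, which is continuous and less than one. Put $\psi=-\arg(\phi+\gamma\phi^\chi)$, so that $0<\psi\le\psi_0<\omega$. By the intermediate value theorem, $N\omega+\psi=2\pi$ at some $\omega_*\in(2\pi/n,2\pi/N)$. This gives $h(e^{i\omega_*};A_1)=-\gamma$. For the rest of the proof, $\omega=\omega_*$.

From $|\phi|(1+\gamma\cos\omega)\le|\phi+\gamma\phi^\chi|\le|\phi|+\gamma$ we obtain

$$|\phi|\log\frac1{|\phi|}\le\tau\gamma\le\frac{1-|\phi|}{|\phi|\cos\omega}.$$

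By (2) and (7), both sides equal $(1+O(1/N))/\Gamma$. This proves part 1.

Let $\chi=0$. By (6), the derivative in part 2 is at most $1-N(\operatorname{Re}\phi+\gamma)<0$. Moreover, $\sin\psi=A_1\sin\omega/E(\omega)$, $\cos\psi>\cos\omega$, and $A_2\le1\le A_1$. Thus

$$I_*=\frac{\sin2\psi}{A_2}-\frac{\sin2\omega}{E(2\omega)}\ge\frac{\sin2\omega}{E(\omega)}-\frac{\sin2\omega}{E(2\omega)}>0.$$

Let $\chi=1$. The derivative is $-(N+\psi_0')/(A_1|\phi|)$, and $|\psi_0'|\le|\phi'/\phi|<2$. The sign of $I_*$ is that of $\sin(2\psi_0(\omega)-\psi_0(2\omega))$. The map $X\mapsto(X-1/X)/2$ sends $\cot\theta$ to $\cot2\theta$ and has derivative at most one for $X\ge1$. So (8) yields

$$\cot2\psi_0(\omega)\le\cot2\omega+\tfrac12(B-1)^2\tan(\omega/2)<\cot\psi_0(2\omega).$$

Hence $0<2\psi_0(\omega)-\psi_0(2\omega)<\pi/2$, and $I_*>0$. □

## APPENDIX B. PROOF OF THEOREM 1

By Lemma 1, the hypothesis implies $\ell>\gamma$ when $C$ is large enough. In this appendix, $N,\alpha,\tau,\ell$ are fixed, and implied constants may depend on them.

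We identify $\mathbb C$ with $\mathbb R^2$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$.

### A. AN EXPANDING WAVE

**Lemma 2:** *There are $\ell'<\ell$ and an $\ell'$-smooth $G:\mathbb R\times\mathbb C^2\to\mathbb R$ that vanishes at zero and satisfies (3), with the following property. For some $\rho>0$, the recursion (1) with $g_{t,j}=\nabla G(x_{t,j})$ has a solution, with unequal initial models, in which the first coordinates of $x_{t,j}$ and $m_t$ are positive constant multiples of $e^{\rho t}$.*

*Proof:*

**Step 1: the loss.** For $M_1,M_2\ge2$, let

$$\Phi_0(z,w)=\vartheta(|w|/M_2)\int_{|z|}^\infty2\gamma x\,\vartheta\Big(\frac{\log x}{M_1}\Big)\,dx.$$

This function is smooth, nonnegative, and compactly supported. On $\{|z|,|w|\le2\}$ it equals $C_0-\gamma|z|^2$ for a constant $C_0$.

The $zz$-block of $\gamma I+\nabla^2\Phi_0$ has its radial and tangential eigenvalues within $O(1/M_1)$ of $[-\gamma,\gamma]$. For fixed $M_1$, the other blocks of $\nabla^2\Phi_0$ are $O(1/M_2)$. Fix $M_1$ and then $M_2$ so large that

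$$\sup\|\gamma I+\nabla^2\Phi_0\|<\ell.\tag{9}$$

For a small $\varepsilon>0$, put $\kappa=\varepsilon^{-3}$ and $\rho=\varepsilon^6$. With $b_1\in\mathbb R$, $b_2\in\mathbb C$, and $a>0$ to be chosen, define

$$\Phi=\Phi_0+\vartheta\Big(\frac{6\,\big||z|-1\big|}{\gamma}\Big)\vartheta(|w|)\Big[\frac{b_1}2(|z|^2-1)+\operatorname{Re}(b_2z^2\bar w)\Big],$$

$$G(s,z,w)=\frac\gamma2(|z|^2+|w|^2)+r^2+r^2\,\Phi\big(z/r,\;wr^{-1-i\kappa}\big),\qquad r=s/a.\tag{10}$$

The last term is taken to be zero for $r\le0$. Consider the maps

$$O_\theta(s,z,w)=(s,e^{i\theta}z,e^{2i\theta}w),\qquad S_\theta(s,z,w)=e^\theta(s,z,e^{i\kappa\theta}w).$$

We have $G\circ O_\theta=G$ and $G\circ S_\theta=e^{2\theta}G$. Consequently $\nabla G$ commutes with both maps, and

$$\langle\nabla G,(s,z,(1+i\kappa)w)\rangle=2G.\tag{11}$$

**Step 2: the rotating coordinates.** We seek a solution with

$$x_{t,\tau-1}=U^tu,\qquad u=(a,1,\varepsilon),\qquad U=O_\omega S_\rho.$$

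Put $h_1=h(e^{\rho+i\omega};A_1)$ and $h_2=h(e^{\rho+i(2\omega+\varepsilon^3)};A_2)$. By Lemma 1 and the implicit function theorem, there is $\omega=\omega(\varepsilon)\to\omega_*$ such that

$$\operatorname{Im}h_1+2\varepsilon^2\operatorname{Im}h_2=0.$$

Set $b_2=\varepsilon(h_2-\gamma)$ and $b_1=h_1+\gamma-2\varepsilon\bar b_2$. The preceding equation makes $b_1$ real. Both coefficients tend to zero with $\varepsilon$. Differentiating (10) gives

$$\nabla_zG(u)=-\gamma+b_1+2\varepsilon\bar b_2=h_1,\qquad\nabla_wG(u)=\gamma\varepsilon+b_2=\varepsilon h_2.$$

**Step 3: the expanding coordinate.** By (11), $a\,\partial_sG(u)=-\Pi$, where

$$\Pi=\kappa\varepsilon^2\operatorname{Im}h_2+\operatorname{Re}h_1+\varepsilon^2\operatorname{Re}h_2-2G(u)=\frac{I_*+o(1)}{\varepsilon}.$$

The number $\Pi$ does not depend on $a$. It is positive for small $\varepsilon$, by part 3 of Lemma 1.

Let $A_0=(1-2(1+C_0)/a^2)^{\tau-1}$ and $h_0=h(e^\rho;A_0)$. Since $\phi(1)=1$ and $\phi'(1)=-1$,

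$$-a^2h_0=n\rho a^2(1+O(\rho))+O(1)$$

uniformly for large $a$. The intermediate value theorem gives an $a$ with $a^2\in[\Pi/(2n\rho),\,2\Pi/(n\rho)]$ and $-a^2h_0=\Pi$. For this choice,

$$\nabla G(u)=(h_0a,\ h_1,\ h_2\varepsilon),\qquad h_0<0,\qquad\kappa/a=O(\varepsilon^{1/2}).\tag{12}$$

**Step 4: the local steps.** Let $Q=\operatorname{diag}(2(1+C_0)/a^2,-\gamma,\gamma)$, and define

$$x_{t,j}=(I-Q)^{j-\tau+1}U^tu\qquad(0\le j<\tau).$$

For $j<\tau-1$, these points satisfy $|w|/r=O(\varepsilon)$ and

$$|z|/r\le\frac{1+o(1)}{1+\gamma}<1-\frac\gamma3.$$

Near such points, (10) is exactly the quadratic with Hessian $Q$. The first $\tau-1$ steps of each block are therefore gradient steps of $G$, and they multiply the three coordinates by $A_0,A_1,A_2$. By (12) and $\nabla G(U^tu)=U^t\nabla G(u)$, the last step satisfies (5) in each coordinate.

We have thus obtained a solution of (1). The first coordinates of $x_{t,j}$ are positive multiples of $e^{\rho t}$. So is that of $m_t$, which equals $\alpha(1-\chi h_0)ae^{\rho t}/(e^\rho-1+\alpha)$.

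**Step 5: smoothness and growth.** The last term of (10) is supported in a cone $\|(z,w)\|\le\text{const}\cdot r$. It is smooth away from the origin, and at the origin it is continuously differentiable with zero gradient.

For $r>0$, the $(z,w)$-block of $\nabla^2G$ is an orthogonal conjugate of $\gamma I+\nabla^2\Phi$. To bound the other blocks, define $\mathcal D\Phi=2\Phi-\langle\nabla\Phi,(z,(1+i\kappa)w)\rangle$. With the arguments used in (10),

$$\partial_r(r^2\Phi)=r\,\mathcal D\Phi,\qquad\partial_r^2(r^2\Phi)=(\mathcal D-1)\mathcal D\Phi.$$

The support and the $C^2$ norm of $\Phi$ stay bounded as $\varepsilon\to0$. Hence the mixed block of $\nabla^2G$ is $O(\kappa/a)$ and the $ss$-entry is $O(\kappa^2/a^2)$, uniformly away from the origin. By (9), (12), and $b_1,b_2\to0$, the function $G$ is $\ell'$-smooth for some $\ell'<\ell$ once $\varepsilon$ is small.

For small $\varepsilon$ we also have $\Phi\ge-1/2$, so

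$$G\ge\frac\gamma2(|z|^2+|w|^2)+\frac{r^2}2.$$

Finally, (11) gives $(1+\kappa)\|x\|\,\|\nabla G(x)\|\ge2G(x)$. These two inequalities prove (3). □

### B. STARTING FROM IDENTICAL MODELS

**The clock.** Take $0<\mu<\min\{\ell',1-\alpha\}$. Run (1) on the scalar function $f(e)=\mu e^2/2$ from the common initial value one. Denote the query points by $e_{t,j}$, for $0\le j<\tau$.

The state $(x_t,\dots,x_{t+N-1},m_t)$ of this run evolves by a nonnegative irreducible matrix. That matrix has a diagonal entry $1-\alpha$, and its row sums are at most one, with at least one strictly smaller. By the Perron–Frobenius theorem,

$$e_{t,j}=(C_1+o(1))(1-\mu)^j\lambda_0^t,\qquad C_1>0,\quad1-\alpha<\lambda_0<1.\tag{13}$$

We can choose $\mu$ so that $\theta=\log(1-\mu)/\log\lambda_0$ is irrational. Indeed, the eigenvalue equation says that $\lambda_0$ is a zero of

$$\lambda^{\theta(\tau-1)}\big(\phi(\lambda)-(1-\lambda^\theta)\phi(\lambda)^\chi\big)-\lambda^N.$$

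For each fixed $\theta$, this function is analytic on $(1-\alpha,\infty)$ and unbounded near $1-\alpha$, so it has countably many zeros. Rational values of $\theta$ therefore arise from only countably many $\mu=1-\lambda_0^\theta$.

For irrational $\theta$, the ratios of the numbers $(1-\mu)^j\lambda_0^t$ with distinct indices are bounded away from one, because $j$ has a finite range. All $e_{t,j}$ are positive. By (13), for each large $t$, the value $e_{t,j}$ is at positive distance from zero and from the set of all other query values.

**Steering.** Fix a large $T$. Suppose that the state in $\mathbb R\times\mathbb C^2$ is zero before block $T-N-1$. We choose artificial gradients $g_{t,j}$ for the window $T-N-1\le t<T$ so that the state at time $T$ equals that of the wave in Lemma 2. Set the first $\tau-1$ gradients of each of these blocks to zero.

- If $\chi=0$, the last gradient of block $t$ can give $x_{t+N}$ any value. Choose $x_{T-1}$ to produce the required $m_T$, and give $x_T,\dots,x_{T+N-1}$ their values on the wave.
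- If $\chi=1$, the last gradient can give $v_t$ any value. Choose $v_{T-N-1}$ so that $m_{T-N}$ has its value on the wave, and then use the wave's values of $v_t$.

Let $x_{t,j}$ denote the resulting trajectory. It is zero before the window and follows the wave after it.

**The final loss.** Choose $d>0$ so that each $e_{t,j}$ in the window is farther than $5d$ from zero and from every other query value. For large $M$, define

$$f(e,x)=\frac\mu2e^2+G(x)+\sum_{(t,j)\text{ in window}}\vartheta\Big(\frac{\|(e-Me_{t,j},\,x-x_{t,j})\|}{Md}\Big)\big\langle g_{t,j}-\nabla G(x_{t,j}),\,x-x_{t,j}\big\rangle.$$

The finite sum has value $O(M)$, gradient $O(1)$, and Hessian $O(1/M)$. On its support, $|e|\ge Md$. There, $\mu e^2/2+G$ is at least a constant times $M^2$, and its gradient norm is at least a constant times $M$. Hence, for large $M$, $f$ is $\ell$-smooth and satisfies (3).

At $(Me_{t,j},x_{t,j})$, the gradient of $f$ is $(\mu Me_{t,j},g_{t,j})$ inside the window and $(\mu Me_{t,j},\nabla G(x_{t,j}))$ outside it. By induction, these are exactly the query points of the run from the common initial point $(M,0)$.

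From block $T$ on, the $s$-coordinates of all models are positive and of order $e^{\rho t}$. The same then holds for their average. Taking $F=f/\eta$ proves Theorem 1. □

## APPENDIX C. PROOF OF THEOREM 2

In this appendix, $C$ denotes absolute constants. Put

$$H=\phi-\lambda^N,\qquad R_\chi=\frac{\phi^\chi}{H}+\frac1{n(\lambda-1)}.$$

By (6), the only zero of $H$ in $|\lambda|\ge1$ is $\lambda=1$, where $H'=-n$. The two poles cancel there. So $R_0$ and $R_1$ are analytic on $|\lambda|\ge1$ and vanish at infinity, and they define stable causal filters.

**Lemma 3:** *On the unit circle with normalized measure, $\|R_\chi\|_\infty+2\le(1+C/N)\Gamma$ and $\|R_\chi\|_2^2\le C\Gamma$.*

*Proof:* By symmetry, it suffices to consider $\lambda=e^{i\omega}$ with $0<\omega<\pi$. Let $d=|\lambda-1|$. By (2), additive constants can be absorbed into $C\Gamma/N$.

Suppose that $\omega\le\pi/N$. Then $|H|\ge(2N/\pi-1)d\ge Nd/2$. Also,

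$$H+n(\lambda-1)=\frac{(\lambda-1)^2}{\lambda-1+\alpha}-\big(\lambda^N-1-N(\lambda-1)\big),$$

and the last bracket has modulus at most $N^2d^2/2$. Together with $|R_1-R_0|\le d/|H|$, this gives

$$|R_\chi|\le2+\frac{2}{N^2|\lambda-1+\alpha|}\le2+\Gamma.$$

The mean of $|\lambda-1+\alpha|^{-2}$ over the circle is $1/(2\alpha-\alpha^2)\le\Gamma$. Both estimates follow on this range.

Suppose that $\omega>\pi/N$. Then $|R_\chi|\le1/|H|+1$, so for the supremum we may assume $|H|<1/\Gamma$. If also $\omega\le2\pi/N$, then

$$\frac2\pi(2\pi-N\omega)\le|1-\lambda^N|\le|H|+d\le\frac{3\pi}N.$$

Whether or not $\omega\le2\pi/N$, it follows that $2\pi/\omega\le N+C$. By (7),

$$\frac1{|H|}\le\frac2{1-|\phi|^2}\le(1+C/N)\Gamma.$$

For the mean square, (7) gives $|H|^{-2}\le C\Gamma(1-|\phi|^2)/|H|^2$ whenever $\omega>\pi/N$. The quotient $(1-|\phi|^2)/|H|^2$ is the boundary value of

$$\operatorname{Re}\frac{\lambda^N+\phi}{\lambda^N-\phi}.$$

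This function is positive and harmonic in $|\lambda|>1$, and equals one at infinity. By Fatou's lemma, its boundary mean is at most one. □

Translate the common initial point to zero, and let $\bar y_t=(m_t+x_t+\dots+x_{t+N-1})/n$. Then

$$\bar y_{t+1}=\bar y_t-\frac1n\sum_jg_{t,j}.$$

Taking generating functions $\hat x=\sum_tx_t\lambda^{-t}$ in (1) gives $H\hat x=\phi\sum_{j<\tau-1}\hat g_j+\phi^\chi\hat g_{\tau-1}$. Therefore

$$\hat x-\hat{\bar y}=R_1\sum_{j<\tau-1}\hat g_j+R_\chi\,\hat g_{\tau-1}.\tag{14}$$

Let $T=NK/\tau$. With sums over $t<T$ and $j<\tau$, define

$$P^2=\sum\mathbb E\|\nabla f(x_{t,j})\|^2,\qquad D^2=\sum\mathbb E\|x_{t,j}-\bar y_t\|^2,\qquad Z^2=NK\eta^2\sigma^2.$$

Let $R$ be the larger of $\|R_0\|_\infty$ and $\|R_1\|_\infty$. In (14) and in $x_{t,j}=x_t-\sum_{j'<j}g_{t,j'}$, split each gradient into its conditional mean and its noise. Apply causality and Parseval's identity to the means, and orthogonality to the noise. This gives

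$$D\le\tau(R+1)P+C\sqrt{\tau\Gamma}\,Z.\tag{15}$$

Next apply the smoothness inequality to each step of $\bar y_t$, using

$$\langle\nabla f(\bar y_t),\nabla f(x_{t,j})\rangle\ge\|\nabla f(x_{t,j})\|^2-\ell\,\|x_{t,j}-\bar y_t\|\,\|\nabla f(x_{t,j})\|.$$

Put $\Delta=F(y_0)-F_{\inf}$. Summing and taking expectations yields

$$P^2\le n\eta\Delta+\ell DP+\frac{\ell}{n}(\tau P^2+Z^2).$$

Lemma 3 and the hypothesis give $\ell\tau(R+2)\le1-\delta$. By (15) and Young's inequality,

$$P^2\le\frac2\delta\Big(n\eta\Delta+\frac{\ell Z^2}n\Big)+\frac{C\ell^2\tau\Gamma Z^2}{\delta^2}.\tag{16}$$

It remains to pass to $y_k$. Let $k=i\tau+j$ and $iN\le t<(i+1)N$. The vector $n(y_k-\bar y_t)$ is a combination of the $N\tau$ gradients of these blocks, with coefficients in $\{0,\pm1\}$. Summing over all pairs $(t,j)$ therefore gives

$$\sum\mathbb E\|y_k-\bar y_t\|^2\le2\tau^2P^2+2\tau Z^2.$$

Compare $\nabla f(y_k)$ with $\nabla f(x_{t,j})$ and use (15). We obtain

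$$N\sum_{k<K}\mathbb E\|\nabla f(y_k)\|^2\le C(P^2+\ell^2\tau\Gamma Z^2).$$

Substituting (16) and dividing by $\eta^2NK$ proves (4). □

## APPENDIX D. PROOF OF THEOREM 3

### A. STIFFENING THE WAVE

Fix $2<c'<c$. By Lemma 1, $c'\gamma<\ell$ and $\gamma<1-\alpha$ for large $N$. Choose a smooth, even, compactly supported function $V$ with

$$V''(0)=(c'+1)\gamma,\qquad-\gamma\le V''\le(c'+1)\gamma.$$

For a small fixed $\nu>0$, add $\nu^2V((|z|-1)/\nu)\,\vartheta(|w|)$ to $\Phi_0$. This preserves (9) and the gradient at $(1,\varepsilon)$, and it changes values by only $O(\nu^2)$. Since $\tau=1$, there are no intermediate local steps. The proof in Appendix B therefore still applies.

The one-step state map for $G$ commutes with $U$, acting on each model. In the coordinates $U^{-t}(x_t,\dots,x_{t+N-1},m_t)$, the recursion is thus a time-independent map $\mathcal T$, and the wave is a fixed point $X_*$. Applying $O_\theta S_{\theta'}$ produces a two-dimensional manifold of fixed points through $X_*$.

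As $\varepsilon\to0$, the Hessian $\nabla^2G(u)$ tends to a diagonal matrix. Its entries are $0$ for $s$, $c'\gamma$ for $\operatorname{Re}z$, $-\gamma$ for $\operatorname{Im}z$, and $\gamma$ for $w$. Hence $D\mathcal T(X_*)$ tends to a block-diagonal matrix.

The $s$-block is primitive and stochastic, so it has a simple eigenvalue one and all others in the open unit disk. The $w$-block is a unit complex multiple of the matrix behind (13), with $\mu=\gamma$, so its spectral radius is below one.

**Lemma 4:** *For $N\ge N_0(\alpha,c')$, the limiting $z$-block has a simple eigenvalue one, and all its other eigenvalues lie in the open unit disk.*

*Proof:* Put $q=(c'+1)/2>3/2$. In the rotating frame, a perturbation $p\in\mathbb C$ changes the gradient by $-\gamma p+q\gamma(p+\bar p)$. Treat $p$ and $\bar p$ as independent variables and eliminate the master. The eigenvalues with $|\Lambda|\ge1$ are then, with multiplicity, the roots of

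$$(J_+-q)(J_--q)=q^2,\qquad J_\pm=1+H(\Lambda e^{\pm i\omega_*})/\gamma.\tag{17}$$

Let $N\to\infty$ with $\alpha$ fixed, and put $D_\alpha=(1-\alpha)/\alpha$. Then $\gamma\sim4\pi^2D_\alpha/n^2$. Taylor expansion of $\phi$ gives

$$H(e^x)=e^{-x}\big(1+D_\alpha x^2+O(|x|^3)-e^{nx}\big).\tag{18}$$

Consequently, for each integer $k$,

$$\gamma^{-1}H\big(e^{(2\pi ik+\gamma\beta)/n}\big)\to-k^2-\beta\quad\text{locally uniformly in }\beta\in\mathbb C.\tag{19}$$

Suppose that $|\lambda|\ge1$ and $H(\lambda)=O(N^{-2})$. Since $|\phi|\le1\le|\lambda|^N$, both moduli are $1+O(N^{-2})$. Thus $\log|\lambda|=O(N^{-3})$, and (6) and (7) give $\arg\lambda=O(1/N)$. By (18), $\lambda^n=1+O(N^{-2})$. So $\lambda$ has the form used in (19), with $k$ and $\beta$ bounded. Applying this to $\lambda=e^{i\omega_*}$, where $k=1$ and $H=-\gamma$, shows that $n\omega_*=2\pi+o(\gamma)$.

Equation (17) forces $\min|J_\pm|\le2q$. Every root with $|\Lambda|\ge1$ therefore has the form $\Lambda=e^{(2\pi ik+\gamma\beta)/n}$, with $k$ and $\beta$ bounded and $\operatorname{Re}\beta\ge0$. Along any subsequence on which $k$ is constant and $\beta$ converges, (17) and (19) give

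$$(\beta+k^2+q)^2=q^2+4k^2.$$

For $k\ne0$, both solutions are negative, since $k^2+2q>4$. For $k=0$, the solutions are $0$ and $-2q$. Hence $k=0$ and $\beta\to0$.

The limiting root $\beta=0$ is simple. By Hurwitz's theorem, exactly one root of (17) lies near it for large $N$. That root is $\Lambda=1$, where $J_\pm=0$. □

### B. PERTURBATIONS

Fix such an $N$ and take $\varepsilon$ small. By continuity, all but two eigenvalues of $D\mathcal T(X_*)$ lie in the open unit disk. The manifold of fixed points accounts for the remaining two. The clock coordinate, rescaled by $e^{-\rho t}$, adds a block of spectral radius below one.

Choose local coordinates $(\theta,v)$ in which the manifold is $\{v=0\}$. In a suitable norm and a small neighborhood, $\mathcal T$ contracts $\|v\|$ by a fixed factor and changes $\theta$ by $O(\|v\|)$. Summing these inequalities shows that a trajectory stays in the neighborhood if its initial displacement and the sum of its perturbations are small enough.

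The steering terms of $f$ have compact support. After some fixed time, they therefore vanish at every state whose rescaled version lies in this neighborhood. Up to any fixed time, the trajectory depends continuously on the initial models and on the gradient errors $\xi_t$.

It follows that there is $\delta_0>0$ such that the run diverges exponentially whenever all initial models are within $\delta_0$ of $(M,0)$ and

$$\sum_te^{-\rho t}\|\xi_t\|\le\delta_0.$$

By Markov's inequality, this last condition fails with probability at most $\sigma/(\delta_0(1-e^{-\rho}))$.

Finally, replace $F$ by $M_3^2F(\cdot/M_3)$ and multiply the initial point by $M_3$. The loss remains benign with the same $L$, and $\delta_0$ becomes $M_3\delta_0$. Taking $M_3$ large proves Theorem 3. □
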